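\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\mathcal E_\eps}

\title{Enhanced Dissipation without Viscosity for Geometry-Compatible
Conservation Laws on Manifolds, with an Application to Weak PINNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known error bounds for weak physics-informed neural networks (wPINNs) on closed manifolds grow exponentially with the time horizon, because a chaotic flux can stretch the solution exponentially. We show that chaos also makes solutions relax quickly when the flux is nonlinear. We consider geometry-compatible fluxes that satisfy a Lie bracket condition, which in the analytic case is needed at only one point. For almost every value $c$ whose characteristic flow mixes exponentially, all bounded entropy solutions with mean $c$ converge to $c$ in $L_1$ at the rate $\exp(-\gamma t^{1/3})$. For a Burgers equation on the unit tangent bundle of an analytic negatively curved surface, this holds for every $c$. By contrast, smooth translation-invariant fluxes on a torus admit no uniform rate better than $1/t$. Under the same bracket condition, we prove that decay faster than every power, locally uniformly in $c$, occurs if and only if the linear advection--diffusion equations of the characteristic flows have locally uniformly subpolynomial dissipation times. For the exponentially mixing cases above, we deduce an a posteriori bound for time-marching wPINNs: a defect $\delta$ per time slab causes an error $O(\delta\log^3(1/\delta))$ at every restart time, independently of the horizon.
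\end{abstract}

\section{Introduction}\label{sec:intro}

Neural solvers for hyperbolic equations have to cope with shocks, and several of them do so by training on entropy inequalities \cite{DMM,CLL26}. Zhou and Shi \cite{ZS} developed the weak PINN (wPINN) method of \cite{DMM} for scalar conservation laws
\begin{equation}\label{eq:cl}
\partial_tu+\operatorname{div}_g f(x,u)=0
\end{equation}
on a closed Riemannian manifold. The flux is geometry-compatible, which means that $f(\cdot,\xi)$ is divergence-free for each constant $\xi$. Their error constant inherits a factor $e^{C_1T}$ from the total variation bound of Ben-Artzi and LeFloch \cite{BL}. They single out this factor as the obstacle to long-time prediction, and they suggest solving on short intervals and regularizing in between.

Whether such a strategy can work for all times is a question about the equation. The $L_1$ contraction prevents an error from growing, but errors committed on successive intervals still add up unless the equation forgets its past. We therefore ask how fast an inviscid conservation law on a closed manifold can forget its initial data.

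On flat tori this question has a long history. Lax \cite{Lax} obtained the rate $1/t$ for uniformly convex fluxes in one dimension. Convergence to the mean in several dimensions is studied in \cite{EE,CF,Pan,Daf}, and algebraic rates are given in \cite{GS}. On manifolds the geometry matters: the computations in \cite{BFL} show a variety of nonconstant large-time states on the sphere. Quantitative averaging lemmas for $x$-dependent fluxes are now available \cite{EKM,AGV}. They provide regularity under nondegeneracy conditions of the type introduced in \cite{LPT}, and they do not use the long-time dynamics of the characteristics.

A separate line of work concerns the linear equation $\partial_t\theta+a\cdot\nabla\theta=\nu\Delta\theta$. Mixing by $a$ sends energy to small scales, where viscosity removes it \cite{CKRZ}. For exponentially mixing Lipschitz fields this takes a time $O(\log^2(1/\nu))$ \cite{FI,CDE}. In \eqref{eq:cl} there is no viscosity. Only shocks dissipate, they weaken as the solution decays, and each value of $u$ is carried by a different flow. We show that enhanced dissipation nevertheless takes place. The contributions are as follows.

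\begin{itemize}
\item \emph{Fast relaxation.} Let the flux satisfy the bracket condition of Definition~\ref{def:nondeg}. For almost every mean value whose characteristic flow mixes exponentially, bounded solutions relax at the rate $\exp(-\gamma t^{1/3})$ (Theorem~\ref{thm:mix}). The data need not be small or regular. To our knowledge, this gives the first smooth, autonomous, geometry-compatible fluxes with uniform decay faster than every power.

\item \emph{A characterization.} Under the same condition, superpolynomial decay is equivalent to a subpolynomial linear dissipation time, and stretched exponential decay is equivalent to a polylogarithmic one. Both equivalences are locally uniform in the mean value (Theorem~\ref{thm:equiv}).

\item \emph{Error bounds without a horizon.} In the setting of Theorem~\ref{thm:mix}, the strategy suggested in \cite{ZS} satisfies an a posteriori bound that is uniform in time and loses only logarithmic factors. Conversely, no time-uniform bound in terms of one-step errors can hold without relaxation (Theorem~\ref{thm:pinn}).

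\item \emph{A transport inequality.} For every analytic geometry-compatible flux, the superlevel sets of an entropy solution follow their characteristic flows up to an error controlled by the entropy dissipation (Theorem~\ref{thm:transport}). The constant does not deteriorate as the amplitude of the solution tends to zero.
\end{itemize}

Two ideas in the proof are borrowed. Adding an artificial dissipative operator to both sides of a kinetic equation is a known device \cite{DV,GS}. Comparing a slowly dissipating solution with a freely transported one is the method of \cite{CKRZ,FI,CDE}. Here the artificial diffusion acts only in the kinetic variable, with strength proportional to the distance from the mean, and it is controlled by the gradient bounds of Kusuoka and Stroock \cite{Kus,CLL}. A rounding argument for $\{0,1\}$-valued functions then removes it without loss.

Section~\ref{sec:main} fixes the setting and states the results. Sections~\ref{sec:transport} and~\ref{sec:decay} give the transport and entropy estimates, which are combined in Section~\ref{sec:proof}. Section~\ref{sec:examples} treats the examples. The Appendix contains the remaining proofs.

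\section{Preliminaries and Main Results}\label{sec:main}

\subsection{Geometry-Compatible Conservation Laws}

Let $(\M,g)$ be a smooth, closed, connected, oriented Riemannian manifold of dimension $d\ge2$ and volume one. Integrals over $\M$ refer to the volume measure, $\|\cdot\|_p$ is the norm of $L_p(\M)$, and $\|\varphi\|_{\Lip}=\|\varphi\|_\infty+\|\nabla\varphi\|_\infty$. Throughout, $f$ is smooth on $\M\times\R$ and geometry-compatible. The characteristic fields
\[
a_\xi:=\partial_\xi f(\cdot,\xi)
\]
are divergence-free, so their flows $\Phi^\xi_t$ preserve volume.

We use the well-posedness theory of \cite{BL}. Each $u_0\in L_\infty(\M)$ has a unique entropy solution $u(t)=S_tu_0$, and $u\in C([0,\infty);L_1)$. The semigroup $S_t$ contracts $L_1$ distances and preserves the mean. For every constant $c$ and $1\le p\le\infty$, the norm $\|S_tu_0-c\|_p$ is nonincreasing.

Fix an arbitrary amplitude bound $M>0$. For $|c|<M$, define
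\begin{gather*}
\mathcal D_c:=\Big\{u_0:\ \|u_0\|_\infty\le M,\ \int u_0=c\Big\},\\
R_c(t):=\sup_{u_0\in\mathcal D_c}\|S_tu_0-c\|_1,
\qquad
\Theta_c(\delta):=\inf\{t\ge0:R_c(t)\le\delta\}.
\end{gather*}
The function $R_c$ is nonincreasing, and we call $\Theta_c$ the \emph{relaxation time}. Positive constants $C,\gamma$ may change from line to line and may always depend on $(\M,g)$, $f$ and $M$.

\subsection{Nondegeneracy, Mixing and Dissipation Times}

A linear flux produces no decay, so some nonlinearity is needed. Let $\mathcal B$ be the smallest family of $\xi$-dependent vector fields on $\M$ that contains $\partial_\xi a$ and is closed under $W\mapsto\partial_\xi W$ and $W\mapsto\operatorname{ad}_aW:=[a_\xi,W]$.

\begin{definition}\label{def:nondeg}
The flux is \emph{nondegenerate} if one of the following holds.
\begin{itemize}
\item[(N1)] $(\M,g)$ and $f$ are real-analytic, and $\mathcal B$ spans $T_x\M$ at some point $(x,\xi)$.
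\item[(N2)] The fields $\operatorname{ad}_a^j\partial_\xi a$, $j\ge0$, span $T_x\M$ at every point $(x,\xi)$.
\end{itemize}
\end{definition}

These are conditions of H\"ormander and Kalman type, respectively.

For an integer $k\ge1$, let $\Gamma_k$ be the set of $\xi$ such that
\begin{equation}\label{eq:mixing}
\Big|\int(\varphi\circ\Phi_t^\xi)\,\psi-\int\varphi\int\psi\Big|
\le k\,e^{-t/k}\|\varphi\|_{\Lip}\|\psi\|_{\Lip}
\end{equation}
for all $t\ge0$ and all Lipschitz $\varphi,\psi$. Each $\Gamma_k$ is closed. We say that $\Phi^\xi$ \emph{mixes exponentially} if $\xi\in\bigcup_k\Gamma_k$.

Let $Q^{\xi,\nu}_t$ be the solution operator of $\partial_t\theta+a_\xi\cdot\nabla\theta=\nu\Delta\theta$, and let $L_2^0$ be the space of mean-zero $L_2$ functions. The \emph{dissipation time} is
\[
\tau_\xi(\nu):=\inf\big\{t\ge0:\|Q^{\xi,\nu}_t\|_{L_2^0\to L_2^0}\le\tfrac12\big\}.
\]

\subsection{Time-Marching wPINNs}\label{sec:pinn}

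We recall the localized stability estimate \cite[Theorem 4]{ZS} on a slab of unit length. Let $y\in BV(\M)$ and $v\in C([0,1];L_1)$ be bounded by $M$, and let $\lambda=(\alpha,\eta,h)$ be admissible localization scales. Then $\|v(1)-S_1y\|_1\le\mathcal J_\lambda(v;y)$, where
\begin{equation}\label{eq:slab}
\begin{aligned}
\mathcal J_\lambda(v;y):={}&\|v(0)-y\|_1+\mathfrak L^+_\lambda(v)\\
&+C\big[\omega_t(v;C\eta)+\omega_t(v;Ch)+(\alpha+\eta+h)(1+TV(y))\big].
\end{aligned}
\end{equation}
Here $\mathfrak L_\lambda^+(v)$ is the largest positive Kruzkov residual of $v$ over the localized test networks of \cite{ZS}, and $\omega_t$ is the temporal $L_1$ modulus of continuity.

A \emph{time-marching wPINN} starts from $y_0=u_0\in\mathcal D_c\cap BV$. On slab $j$ it trains a network $v_j$, bounded by $M$, with data $y_j$ and scales $\lambda_j$. It then regularizes $v_j(1)$ to some $y_{j+1}\in\mathcal D_c\cap BV$, for instance by mollifying and correcting the mean. It has \emph{defect at most $\delta$} if
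\begin{equation}\label{eq:defect}
\mathcal J_{\lambda_j}(v_j;y_j)+\|y_{j+1}-v_j(1)\|_1\le\delta\qquad\text{for all }j\ge0 .
\end{equation}
This condition does not involve the unknown solution.

\subsection{Main Results}

We first record the obstruction present in the classical settings.

\begin{proposition}\label{prop:barrier}
Let $|c|<M$. There are $C,\gamma>0$ such that $R_c(t)\ge\gamma e^{-Ct}$. If $a_c\cdot\nabla$ has a nonconstant Lipschitz eigenfunction, then $R_c(t)\ge\gamma/(1+t)$. The latter applies to every $x$-independent flux on a flat torus and to every geometry-compatible flux on $\mathbb S^2$.
\end{proposition}

Mixing overcomes the $1/t$ barrier.

\begin{theorem}\label{thm:mix}
Let $f$ be nondegenerate, and let $c\in(-M,M)$ be a Lebesgue density point of some $\Gamma_k$. Then there are $C,\gamma>0$, which may depend on $c$, such that
\begin{equation}\label{eq:main}
\|S_tu_0-c\|_1\le C\exp(-\gamma t^{1/3})\qquad\text{for all }u_0\in\mathcal D_c,\ t\ge0 .
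\end{equation}
In particular, \eqref{eq:main} holds for almost every $c\in(-M,M)$ such that $\Phi^c$ mixes exponentially.
\end{theorem}

\begin{corollary}\label{cor:examples}
The estimate \eqref{eq:main} holds in the following cases.
\begin{itemize}
\item[(i)] For every $c\in(-M,M)$, for the equation
\begin{equation}\label{eq:burgers}
\partial_tu+Xu+H\Big(\frac{u^2}2\Big)=0
\end{equation}
on the unit tangent bundle of a closed, connected, oriented, analytic surface of negative curvature. Here $X$ is the geodesic vector field and $H$ is the orthogonal horizontal field.
\item[(ii)] For every nondegenerate flux in dimension $d=3$, and almost every $c\in(-M,M)$ such that $\Phi^c$ is a topologically mixing Anosov flow.
\end{itemize}
\end{corollary}

The next theorem bounds the nonlinear inviscid relaxation time from both sides by linear viscous dissipation times.

\begin{theorem}\label{thm:equiv}
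Let $0<r\le1/2$. There are constants $N,C,\gamma,\delta_0>0$, locally uniform in $c\in(-M,M)$, such that the following holds for $0<\delta\le\delta_0$.
\begin{itemize}
\item[(i)] For every flux, $\Theta_c(\delta)\ge\gamma\,\tau_c(\delta^{1/(d+2)})^{1/2}$.
\item[(ii)] If $f$ is nondegenerate and $\bar\tau:=\sup_{|\xi-c|\le r}\tau_\xi(\delta^N)\le1/(2\delta)$, then
\[
\Theta_c(\delta)\le C\,\bar\tau^{\,2}\log(1/\delta).
\]
\end{itemize}
Consequently, if $f$ is nondegenerate and $I\subset(-M,M)$ is an open interval, then
\begin{align}
R_c(t)=O(t^{-p})\ \text{for all }p>0
&\iff\tau_c(\nu)=O(\nu^{-q})\ \text{for all }q>0,\label{eq:iff1}\\
R_c(t)=O(e^{-t^\beta})\ \text{for some }\beta>0
&\iff\tau_c(\nu)=O(\log^q(1/\nu))\ \text{for some }q>0.\label{eq:iff2}
\end{align}
Here $t\to\infty$ and $\nu\to0$. Each statement is required to hold uniformly for $c$ in every compact subset of $I$, with constants and exponents that may depend on the subset.
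\end{theorem}

Finally we return to the accumulation of numerical errors.

\begin{theorem}\label{thm:pinn}
Let $|c|<M$. A time-marching wPINN with defect at most $\delta>0$ satisfies
\begin{equation}\label{eq:pinn}
\sup_{j\ge0}\|y_j-S_ju_0\|_1\le\delta\,\big(\Theta_c(\delta)+3\big).
\end{equation}
Under the hypotheses of Theorem~\ref{thm:mix}, the right-hand side is at most $C\delta\log^3(1/\delta)$ for $\delta\le1/2$.

Conversely, suppose that all sequences in $\mathcal D_c$ with $\|y_{j+1}-S_1y_j\|_1\le\delta$ satisfy $\sup_j\|y_j-S_jy_0\|_1\le A(\delta)$, where $A(\delta)\to0$ as $\delta\to0$. Then $R_c(t)\to0$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:mix} and Proposition~\ref{prop:barrier} give $\gamma\log(1/\delta)\le\Theta_c(\delta)\le C\log^3(1/\delta)$ for small $\delta$. We do not prove exponential decay, and we do not claim that the exponent $1/3$ is optimal. We also do not know whether the exceptional null set of mean values can be nonempty.
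\end{remark}

\begin{remark}
The bound \eqref{eq:pinn} is a posteriori and uses exact integrals. By \cite[Theorem 3 and Corollary 3]{ZS}, the quantity \eqref{eq:slab} can be made arbitrarily small on each slab. We make no claim about the cost of training.
\end{remark}

\paragraph{Outline of the argument.}
Let $E$ be the quadratic entropy of $u-c$, and suppose that an amount $\Delta E$ is dissipated during $n$ time units. For any $\eps\in(0,1]$, we show that the superlevel sets deviate from free transport by a weighted total of order
\[
n\eps E+\eps^{-1}\Delta E .
\]
Up to the same error they are regular at a scale that is a power of $\eps E$. If $n\asymp\log(1/E)$, exponential mixing shows that a transported set can be regular at both ends only if it is nearly empty or nearly full. Hence the deviation is at least of order $E$. Taking $\eps\asymp1/n$ gives $\Delta E\gtrsim E/n$, so the entropy is halved in time $O(\log^2(1/E))$.

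\section{Transport Error Analysis}\label{sec:transport}

Fix $|c|<M$ and $u_0\in\mathcal D_c$, and put $u(t)=S_tu_0$. We use the convex entropy
\[
U(w):=\int_0^1(|w|-z)_+\,dz,\qquad E(t):=\int U(u(t)-c).
\]
Thus $U(w)=w^2/2$ for $|w|\le1$, and
\begin{equation}\label{eq:EL2}
2E(t)\le\|u(t)-c\|_2^2\le CE(t).
\end{equation}
The function $E$ is continuous and nonincreasing. Let $\mu:=-dE$ be the dissipation measure on the time axis.

On $\Omega:=\M\times(0,1)$, set
\[
\chi(t,x,z):=\mathbf 1_{\{u(t,x)>c+z\}},\qquad\sigma(z):=z(1-z),
\]
and write
\[
\langle F,G\rangle_\sigma:=\int_\Omega FG\,\sigma\,dx\,dz,\quad
\|F\|_\sigma:=\langle|F|,1\rangle_\sigma,\quad
(F\circ\Phi_s)(x,z):=F(\Phi^{c+z}_sx,z).
\]
For $0<\eps\le1$, define the local error
\begin{equation}\label{eq:err}
\Err(t):=\eps E(t)+\frac1\eps\int_t^{t+2}(t+2-s)^{-1/2}\,\mu(ds).
\end{equation}

\begin{theorem}\label{thm:transport}
Assume that $(\M,g)$ and $f$ are analytic, or that (N2) holds. Then for all $t\ge0$ and $0<\eps\le1$,
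\begin{equation}\label{eq:transport}
\|\chi(t+1)\circ\Phi_1-\chi(t)\|_\sigma\le C\,\Err(t).
\end{equation}
If $f$ is nondegenerate, then for each $0<\ell\le\eps$ there is a measurable $G:\Omega\to[0,1]$ with
\begin{equation}\label{eq:regular}
\|\chi(t)-G\|_\sigma\le C(\Err(t)+\ell),\qquad
\sup_z\|G(\cdot,z)\|_{\Lip}\le C\ell^{-N_1}.
\end{equation}
The constants $C$ and $N_1$ depend only on $(\M,g)$, $f$ and $M$.
\end{theorem}

The weight $\sigma$ makes $\|\chi(t)\|_\sigma\le E(t)$. Thus \eqref{eq:transport} bounds the transport error relative to the current entropy, however small that entropy is. The proof is in Appendix~\ref{app:transport}.

\section{Entropy Decay Analysis}\label{sec:decay}

We treat the mixing and dissipation hypotheses together. Let $n\ge1$ be an integer and $\nu>0$. A level $\xi$ is \emph{$(n,\nu)$-good} if at least one of the following holds:
\begin{itemize}
\item[(G1)] $\big|\int(\varphi\circ\Phi^\xi_n)\psi-\int\varphi\int\psi\big|\le\nu\|\varphi\|_{\Lip}\|\psi\|_{\Lip}$ for all Lipschitz $\varphi,\psi$;
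\item[(G2)] $\|Q^{\xi,\nu}_n\|_{L_2^0\to L_2^0}\le1/2$.
\end{itemize}
At a good level, a set that is almost transported and almost regular is almost trivial.

\begin{lemma}\label{lem:level}
Let $\xi\in[-M-1,M+1]$ be $(n,\nu)$-good. Let $\chi_j:\M\to\{0,1\}$ be measurable, and let $G_j:\M\to[0,1]$ satisfy $\|G_j\|_{\Lip}\le\Lambda$, for $0\le j\le n$. Put
\[
A_j:=\|\chi_{j+1}\circ\Phi_1^\xi-\chi_j\|_1,\qquad B_j:=\|\chi_j-G_j\|_1,\qquad p_j:=\int\chi_j .
\]
Then
\[
p_0(1-p_0)\le5\sum_{j<n}A_j+10\sum_{j\le n}B_j+\nu\Lambda^2+Cn\sqrt\nu\,\Lambda .
\]
\end{lemma}

Not every level needs to be good. For a measurable $\Gamma\subset\R$, write $\Gamma^\pm:=\{z\in(0,1):c\pm z\in\Gamma\}$. For $0<r\le1/2$, call $\Gamma$ \emph{$r$-thick at $c$} if
\[
|\Gamma^\pm\cap(s/2,s)|\ge s/4\qquad\text{for both signs and all }0<s\le r .
\]

\begin{lemma}\label{lem:variance}
Let $\Gamma$ be $r$-thick at $c$, and let $w$ have mean zero with $|w|\le2M$. Put $p^\pm(z):=\operatorname{Vol}\{\pm w>z\}$. Then
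\[
\|w\|_2^2\le C(r,M)\sum_\pm\int_{\Gamma^\pm}p^\pm(1-p^\pm)\,\sigma\,dz .
\]
\end{lemma}

These lemmas and Theorem~\ref{thm:transport} give the following estimate. All three statements are proved in Appendix~\ref{app:decay}.

\begin{theorem}\label{thm:engine}
Let $f$ be nondegenerate and $0<r\le1/2$. There are $N,C,\delta_0>0$, depending only on $(\M,g),f,M,r$, with the following property. Let $|c|<M$, $0<\delta\le\delta_0$ and $1\le n\le1/\delta$. If some set of $(n,\delta^N)$-good levels is $r$-thick at $c$, then
\[
\Theta_c(\delta)\le Cn^2\log(1/\delta).
\]
\end{theorem}

\section{Proof of Main Results}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
Since $c$ is a density point of $\Gamma_k$, this set is $r$-thick at $c$ for some $r$. By \eqref{eq:mixing}, its points are $(n,\delta^N)$-good for $n=\lceil k\log(k\delta^{-N})\rceil$. For small $\delta$ we have $n\le C\log(1/\delta)\le1/\delta$. Theorem~\ref{thm:engine} gives $\Theta_c(\delta)\le C\log^3(1/\delta)$. Since $R_c$ is nonincreasing and bounded by $2M$, this implies \eqref{eq:main}. The last assertion follows from the Lebesgue density theorem applied to each $\Gamma_k$.
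\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Part (i) is proved in Appendix~\ref{app:lower}. For (ii), we have $\bar\tau\ge1$ for small $\delta$ by \eqref{eq:taurange}. Take $n=\lfloor\bar\tau\rfloor+1\le2\bar\tau\le1/\delta$. Every level in $[c-r,c+r]$ satisfies (G2) with $\nu=\delta^N$, so Theorem~\ref{thm:engine} applies.

The left side of \eqref{eq:iff1} says that $\Theta_c(\delta)=O(\delta^{-q})$ for all $q>0$. The left side of \eqref{eq:iff2} says that $\Theta_c(\delta)=O(\log^q(1/\delta))$ for some $q$. Both classes of bounds are preserved by squaring, by multiplying by $\log(1/\delta)$, and by replacing $\delta$ with a fixed positive power of $\delta$. Thus (i) gives the implications from left to right. For the converses, fix a compact subset of $I$, choose $r$ so that its closed $r$-neighborhood lies in $I$, and apply (ii). The hypothesis $\bar\tau\le1/(2\delta)$ holds for small $\delta$ in both cases.
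\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pinn}]
The slab estimate and \eqref{eq:defect} give $\|y_{j+1}-S_1y_j\|_1\le\delta$. By contraction, $\|y_j-S_iy_{j-i}\|_1\le i\delta$ for $0\le i\le j$. We may assume that $\Theta_c(\delta)$ is finite. Let $n=\lfloor\Theta_c(\delta)\rfloor+1$. For $j\le n$ the error is at most $n\delta$. For $j>n$,
\[
\|y_j-S_ju_0\|_1\le n\delta+\|S_ny_{j-n}-c\|_1+\|S_ju_0-c\|_1\le(n+2)\delta .
\]
This proves \eqref{eq:pinn}, and the logarithmic bound follows from \eqref{eq:main}.

For the converse, let $\delta\le M$ and $y_0\in\mathcal D_c$, and define
\[
y_{j+1}:=c+\Big(1-\frac\delta{2M}\Big)(S_1y_j-c).
\]
This sequence stays in $\mathcal D_c$ and has one-step errors at most $\delta$. Moreover, $\|y_j-c\|_1\le2M(1-\delta/(2M))^j$. Hence $\lim_{t\to\infty}R_c(t)\le A(\delta)$, and we let $\delta\to0$.
\end{proof}

\section{Examples}\label{sec:examples}

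This section proves Corollary~\ref{cor:examples}.

\subsection{A Burgers Equation over a Negatively Curved Surface}

Equip the unit tangent bundle with the Sasaki metric, scaled to volume one. Let $V$ generate the rotations $\rho_\theta$ of the fibers, and let $K<0$ be the Gaussian curvature. The fields $X,H,V$ form an analytic divergence-free frame, with
\[
[V,X]=H,\qquad[V,H]=-X,\qquad[X,H]=KV .
\]
Equation \eqref{eq:burgers} has $a_\xi=X+\xi H$, so
\[
\partial_\xi a=H,\qquad\operatorname{ad}_aH=KV,\qquad
\operatorname{ad}_a^2H=(a_\xi K)V+K(\xi X-H).
\]
These three fields are independent when $\xi\ne0$, which gives (N1).

The bracket relations also give $a_\xi=\sqrt{1+\xi^2}\,\rho_\theta^*X$ with $\theta=\arctan\xi$. The geodesic flow mixes H\"older functions exponentially \cite{Dol,Liv}. The maps $\rho_\theta$ preserve volume and are uniformly Lipschitz, and the speed $\sqrt{1+\xi^2}$ is at least one. Hence $\Gamma_k=\R$ for some $k$, and Theorem~\ref{thm:mix} applies to every $c$.

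The classical nondegeneracy condition of \cite{LPT} fails at every point of this example, since a covector that annihilates $H$ takes the same value on all the $a_\xi$.

\subsection{Anosov Fluxes in Dimension Three}

By Tsujii and Zhang \cite[Theorem 1.1]{TZ}, a smooth topologically mixing Anosov flow on a closed three-manifold has exponentially decaying correlations for every equilibrium measure of a H\"older potential. The rate is the same for all observables with a given H\"older exponent. An invariant volume is such an equilibrium measure. The uniform boundedness principle then gives \eqref{eq:mixing} for some $k$, and part (ii) follows from Theorem~\ref{thm:mix}.

\section*{Appendix}

Appendix~\ref{app:gradient} introduces the auxiliary diffusion. Appendices~\ref{app:transport} and~\ref{app:decay} prove the results of Sections~\ref{sec:transport} and~\ref{sec:decay}. Appendix~\ref{app:lower} proves the lower bounds.

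\appendix

\section{Uniform Gradient Bounds}\label{app:gradient}

We use the following theorem of Kusuoka \cite{Kus}, which extends his work with Stroock; see also \cite[Theorem 6]{CLL}. Here $C_b^\infty$ denotes the smooth functions that are bounded together with all their derivatives.

\begin{proposition}\label{prop:kusuoka}
Let $V_0,\dots,V_k$ be $C_b^\infty$ vector fields on a Euclidean space, and let $P_s$ be the diffusion semigroup generated by $V_0+\sum_{i\ge1}V_i^2$. Let $\mathcal V$ be the smallest family that contains $V_1,\dots,V_k$ and is closed under brackets with $V_0,\dots,V_k$. Assume that finitely many members of $\mathcal V$ generate all of $\mathcal V$ over $C_b^\infty$. Then, for $F\in C_c^\infty$, $0<s\le2$ and $W\in\mathcal V$,
\[
\|V_1^jP_sF\|_\infty\le Cs^{-j/2}\|F\|_\infty\quad(j=1,2),\qquad
\|WP_2F\|_\infty\le C_W\|F\|_\infty .
\]
\end{proposition}

The cited statement uses the generator $V_0+\frac12\sum V_i^2$ and times $s\le1$. Applying it to the fields $2V_0,\dots,2V_k$ gives the form above.

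On $\Omega$, define
\[
V_0:=a_{c+z}\cdot\nabla_x,\qquad V_1:=\eps\,\sigma(z)\,\partial_z,
\]
and from now on let $P_s$ be generated by $V_0+V_1^2$. In the variable $y=\log(z/(1-z))\in\R$ we have $V_1=\eps\partial_y$, and the coefficients are $C_b^\infty$. Hence, for $F\in C_c^\infty(\Omega)$, the function $P_sF$ is smooth and has bounded derivatives in $(s,x,y)$ for $s\le2$.

\begin{lemma}\label{lem:gradient}
Assume that $(\M,g)$ and $f$ are analytic, or that (N2) holds. Let $|c|\le M$, $0<\eps\le1$, and $F\in C_c^\infty(\Omega)$ with $|F|\le1$. Then
\begin{equation}\label{eq:grad}
\|V_1^jP_sF\|_\infty\le C_0s^{-j/2},\qquad j=1,2,\quad0<s\le2 .
\end{equation}
If $f$ is nondegenerate, there are $N_0\ge1$, $\theta\in(0,1]$ and a smooth function $J$ on $\M\times\R$ such that $|J|^{-\theta}$ is integrable on $\M\times[-M-1,M+1]$ and
\begin{equation}\label{eq:gradx}
|J(x,c+z)|\,|\nabla_xP_2F(x,z)|\le C(\eps\sigma(z))^{-N_0}.
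\end{equation}
Neither $J$ nor the constants depend on $c$, $\eps$ or $F$.
\end{lemma}

\begin{proof}
We obtain uniformity by treating $c$ and $\eps$ as additional state variables that do not move.

\emph{Step 1: finite generation.}
Apart from $V_1$ and up to sign, the nonzero brackets in $\mathcal V$ arise from $\eps\sigma\,\partial_\xi a$ by repeated application of $\eps\sigma\partial_z$ and $\operatorname{ad}_a$. They are vector fields on $\M$ that depend smoothly on
\[
(z,\eps,c)\in\mathcal K:=[0,1]\times[-1,1]\times[-M,M].
\]
Let $\mathcal W$ be the module that they generate over $C^\infty(\M\times\mathcal K)$. By the Leibniz rule, $\mathcal W$ is closed under both operations. We claim that finitely many brackets generate $\mathcal W$.

In the analytic case, cover $\M$ by the interiors of finitely many closed coordinate cubes. The ring of germs of real-analytic functions along a compact box is Noetherian \cite{Fri}. So on the product of each cube with $\mathcal K$, finitely many brackets generate all the others with analytic coefficients. A partition of unity on $\M$ proves the claim.

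Under (N2), induction shows that every bracket is $\eps\sigma$ times a smooth field. The fields $\eps\sigma\operatorname{ad}_a^j\partial_\xi a$ are brackets. By compactness, finitely many of the $\operatorname{ad}_a^j\partial_\xi a$ span the tangent space everywhere on $\M\times[-M,M+1]$. This proves the claim again.

\emph{Step 2: passage to Euclidean space.}
Put $z=e^y/(1+e^y)$, $\eps=\sin y'$ and $c=M\sin y''$. Smooth functions on $\M\times\mathcal K$ become $C_b^\infty$ functions on $\mathcal N:=\M\times\R^3$. Embed $\M$ in $\R^D$, and extend $a_\xi$ to a smooth family of fields on $\R^D$ with a common compact support.

Let $\pi$ be the projection of a tubular neighborhood onto $\M$. Let $\zeta$ be a cutoff supported in that neighborhood and equal to one near $\M$. Put $q_0=1-\zeta$ and $q_i=\zeta\,(x-\pi(x))_i$ for $1\le i\le D$. By Taylor's formula along normal segments, every $C_b^\infty$ function on $\R^{D+3}$ that vanishes on $\mathcal N$ is a $C_b^\infty$ combination of the $q_i$.

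Now add the diffusion fields $q_i\partial_{x_j}$. They vanish on $\mathcal N$, so they do not change the process started on $\mathcal N$. All the fields are tangent to $\mathcal N$, so any bracket that involves an added field vanishes on $\mathcal N$. By Step 1, every other bracket agrees on $\mathcal N$ with a $C_b^\infty$ combination of a fixed finite family of brackets. All members of $\mathcal V$ except $V_1$ have only $x$-components. A $C_b^\infty$ field of this kind that vanishes on $\mathcal N$ is a combination of the added fields. Thus Proposition~\ref{prop:kusuoka} applies on $\R^{D+3}$.

Extend $F$ to a smooth compactly supported function, bounded by one, that agrees with $F$ for the given values of $y',y''$. These two variables are constant along the process, so \eqref{eq:grad} follows. We also obtain $\|WP_2F\|_\infty\le C_W$ for each $W\in\mathcal W$, uniformly in $c$ and $\eps$.

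\emph{Step 3: the spatial gradient.}
For every $W\in\mathcal B$ there is $k$ with $(\eps\sigma)^kW\in\mathcal W$. This holds for $W=\partial_\xi a$, and it is preserved by $\operatorname{ad}_a$. It is preserved by $\partial_\xi$ because
\[
(\eps\sigma)^{k+1}\partial_\xi W=\eps\sigma\partial_z\big((\eps\sigma)^kW\big)-k\eps\sigma'(\eps\sigma)^kW .
\]
Hence $|WP_2F|\le C_W(\eps\sigma)^{-k}$. Under (N2) this gives \eqref{eq:gradx} with $J=1$.

Under (N1), choose $W_1,\dots,W_d\in\mathcal B$ that are independent at one point, and let $J$ be their determinant with respect to the volume form. Cramer's rule gives \eqref{eq:gradx}. The function $J$ is analytic and not identically zero on the connected manifold $\M\times\R$. By Weierstrass preparation, a small negative power of $|J|$ is integrable on any given compact set.
\end{proof}

\section{Analysis of Transport Error}\label{app:transport}

We first recall the kinetic formulation \cite{LPT}. For each $\xi$, the entropy inequality says that
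\[
m_\xi:=-\partial_t(u-\xi)_+-\operatorname{div}_g\big(\mathbf 1_{\{u>\xi\}}(f(x,u)-f(x,\xi))\big)
\]
is a nonnegative measure. Its mass on $(s,t)\times\M$ is the decrease of $\int(u-\xi)_+$ between times $s$ and $t$. By conservation of the mean, this is also the decrease of $\int(\xi-u)_+$. Therefore
\begin{equation}\label{eq:marginal}
\int_{-1}^1m_{c+z}\big((s,t)\times\M\big)\,dz=E(s)-E(t)=\mu((s,t)).
\end{equation}
Differentiating the definition of $m_\xi$ in $\xi$ gives $\partial_t\chi+V_0\chi=\partial_zm$, where $m:=m_{c+z}\,dz$. Since $u$ is continuous in $L_1$,
\begin{equation}\label{eq:kinetic}
\Big[\int_\Omega\chi\varphi\Big]_s^T
=\int_s^T\!\!\int_\Omega\chi\,(\partial_t+V_0)\varphi-\int_{(s,T)\times\Omega}\partial_z\varphi\,dm
\end{equation}
for smooth $\varphi$ with compact support in $z\in(0,1)$.

\begin{proof}[Proof of Theorem~\ref{thm:transport}]
We may assume $E(t)>0$ and $\Err(t)<\infty$. Put $T=t+2$. Choose $F\in C_c^\infty(\Omega)$ with $0\le F\le1$ and $\|\chi(T)-F\|_\sigma\le\eps E(t)$. Set $\psi(s):=P_{T-s}F$. Then
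\begin{equation}\label{eq:backward}
0\le\psi\le1,\qquad(\partial_s+V_0)\psi=-V_1^2\psi .
\end{equation}

\emph{Step 1: comparison with the diffusion.} We show that
\begin{equation}\label{eq:close}
\|\chi(s)-\psi(s)\|_\sigma\le C\,\Err(t),\qquad t\le s\le T .
\end{equation}
We use \eqref{eq:kinetic} with $\varphi=\sigma\psi$ and with $\varphi=\sigma$. To justify this, insert cutoffs $\zeta_k(z)$ that equal one on $[1/k,1-1/k]$ and satisfy $\sigma|\zeta_k'|\le C$, and apply dominated convergence.

At a time $s'\in(s,T)$ and a point $x$, let $b=\min\{1,(u-c)_+\}$, so that $b^2\le2U(u-c)$. We have $\sigma^2\le z^2$ and $|(\sigma^2)'|\le2z$. An integration by parts gives
\[
\Big|\int_0^1\chi\,\sigma V_1^2\psi\,dz\Big|
=\eps\Big|\int_0^b\sigma^2\,\partial_z(V_1\psi)\,dz\Big|
\le2\eps b^2\|V_1\psi(s')\|_\infty .
\]
By \eqref{eq:grad}, the first term on the right of \eqref{eq:kinetic} is therefore at most $C\eps E(t)$ in absolute value. For the second term,
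\[
|\partial_z(\sigma\psi)|=|\sigma'\psi+\eps^{-1}V_1\psi|\le C\eps^{-1}(T-s')^{-1/2}.
\]
Using \eqref{eq:marginal}, and $|\sigma'|\le1$ for the test function $\sigma$, we obtain
\begin{equation}\label{eq:two}
\big|\langle\chi(T),F\rangle_\sigma-\langle\chi(s),\psi(s)\rangle_\sigma\big|
+\big|\langle\chi(T)-\chi(s),1\rangle_\sigma\big|\le C\,\Err(t).
\end{equation}

Next, $V_0$ is divergence-free and $(\sigma(\sigma^2)')'=4\sigma\sigma'^2-4\sigma^2\le4\sigma$. Two integrations by parts give
\[
\frac d{ds}\langle P_sF,1\rangle_\sigma
=\eps^2\int_\Omega(\sigma(\sigma^2)')'\,P_sF\le4\eps^2\langle P_sF,1\rangle_\sigma .
\]
Since $\langle F,1\rangle_\sigma\le2E(t)$, it follows that
\begin{equation}\label{eq:mass}
\langle\psi(s),1\rangle_\sigma\le\langle F,1\rangle_\sigma+C\eps^2E(t).
\end{equation}
For $\chi\in\{0,1\}$ and $\psi\in[0,1]$ we have $|\chi-\psi|=\chi+\psi-2\chi\psi$. Thus \eqref{eq:two} and \eqref{eq:mass} give
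\[
\|\chi(s)-\psi(s)\|_\sigma\le\|\chi(T)-F\|_\sigma+C\,\Err(t),
\]
which proves \eqref{eq:close}.

\emph{Step 2: rounding.}
For $t\le s\le t+1$, \eqref{eq:grad} and \eqref{eq:backward} give $|(\partial_s+V_0)\psi|\le C_0$. Fix an integer $k\ge3C_0$. For $0\le i\le k$, put
\[
\chi^i:=\chi(t+i/k)\circ\Phi_{i/k},\qquad\psi^i:=\psi(t+i/k)\circ\Phi_{i/k}.
\]
Then $|\psi^{i+1}-\psi^i|\le1/3$ everywhere. At a point where $\chi^k\ne\chi^0$, there is an $i$ with $|\chi^{i+1}-\chi^i|=1$. For this $i$,
\[
|\chi^i-\psi^i|+|\chi^{i+1}-\psi^{i+1}|\ge\tfrac23 .
\]
Hence $|\chi^k-\chi^0|\le\frac32\sum_{i=0}^k|\chi^i-\psi^i|$ pointwise. The flows preserve $\|\cdot\|_\sigma$, so \eqref{eq:close} gives \eqref{eq:transport}.

\emph{Step 3: regularity.}
With $J=J(x,c+z)$ from Lemma~\ref{lem:gradient} and $\varrho=\ell^{1/\theta}$, set
\[
G:=\psi(t)\,\frac{J^2}{J^2+\varrho^2}\,\mathbf 1_{\{\sigma(z)\ge\ell\}}.
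\]
Since $\varrho^2/(J^2+\varrho^2)\le(\varrho/|J|)^\theta$, we have $\|G-\psi(t)\|_\sigma\le C\ell$. Together with \eqref{eq:close}, this gives the first bound in \eqref{eq:regular}. By \eqref{eq:gradx} and $\ell\le\eps$,
\[
|\nabla_xG|\le C\varrho^{-1}(\eps\ell)^{-N_0}\le C\ell^{-N_1},\qquad N_1:=2N_0+1/\theta .
\]
This proves the second bound.
\end{proof}

\section{Analysis of Entropy Decay}\label{app:decay}

We need a standard comparison between viscous and inviscid transport. For Lipschitz $G$, let $\theta=Q_s^{\xi,\nu}G$ and $\theta^0=G\circ\Phi^\xi_{-s}$. Then
\[
\frac d{ds}\frac12\|\theta-\theta^0\|_2^2
=-\nu\int\nabla\theta\cdot\nabla(\theta-\theta^0)\le\frac\nu4\|\nabla\theta^0\|_2^2 .
\]
Hence, uniformly for $|\xi|\le M+1$,
\begin{equation}\label{eq:viscous}
\|Q_1^{\xi,\nu}G-G\circ\Phi_{-1}^\xi\|_2\le C\sqrt\nu\,\|G\|_{\Lip}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:level}]
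Suppose that (G1) holds, and put $A=\sum_{j<n}A_j$. Volume preservation gives $\|\chi_n\circ\Phi_n^\xi-\chi_0\|_1\le A$, so $p_n\le p_0+A$. Replacing $\chi_0,\chi_n$ by $G_0,G_n$ and applying (G1), we find
\[
p_0-A\le\int\chi_0\,(\chi_n\circ\Phi_n^\xi)\le p_0p_n+2B_0+2B_n+\nu\Lambda^2 .
\]
Thus $p_0(1-p_0)\le2A+2B_0+2B_n+\nu\Lambda^2$.

Suppose that (G2) holds, and write $Q=Q^{\xi,\nu}$. This semigroup contracts $L_1$ and preserves means. By \eqref{eq:viscous},
\[
A':=\|\chi_n-Q_n\chi_0\|_1\le\sum_{j<n}\|\chi_{j+1}-Q_1\chi_j\|_1
\le\sum_{j<n}\big(A_j+2B_j+C\sqrt\nu\,\Lambda\big).
\]
Put $v_j=p_j(1-p_j)=\|\chi_j-p_j\|_2^2$. Then $|v_n-v_0|\le|p_n-p_0|\le A'$, and
\[
v_n=\int(\chi_n-p_n)\chi_n\le A'+\int(\chi_n-p_n)\,Q_n(\chi_0-p_0)\le A'+\tfrac12\sqrt{v_nv_0}.
\]
Therefore $v_0-A'\le A'+\frac12(v_0+A')$, that is, $v_0\le5A'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:variance}]
For $0<b\le r$, we have $\sigma\ge b/4$ on $(b/2,b)$. Thickness therefore gives $\int_{\Gamma^\pm\cap(0,b)}\sigma\ge b^2/16$. By Fubini's theorem,
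\begin{equation}\label{eq:layer}
\int_{\Gamma^\pm}p^\pm\sigma\,dz\ge\frac1{16}\int\min\{w_\pm,r\}^2\ge\gamma\|w_\pm\|_2^2,
\end{equation}
with $\gamma=\gamma(r,M)$. Let $I^\pm$ be the two integrals in the statement.

By symmetry we may assume $\operatorname{Vol}\{w>0\}\le1/2$. Then $1-p^+\ge1/2$, so $I^+\ge\frac\gamma2\|w_+\|_2^2$. Markov's inequality gives $p^-(z)\le1/2$ for $z\ge z_1:=2\|w_-\|_1$. Hence, by \eqref{eq:layer},
\[
I^-\ge\frac12\int_{\Gamma^-}p^-\sigma\,dz-\frac12\int_0^{z_1}z\,dz
\ge\frac\gamma2\|w_-\|_2^2-\|w_-\|_1^2 .
\]
Finally, $\|w_-\|_1^2=\|w_+\|_1^2\le\|w_+\|_2^2\le2I^+/\gamma$. Combining these bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:engine}]
Set $N=10N_1+10$ and $\nu=\delta^N$, and let $\Gamma$ be the thick set of good levels. Suppose that $E_0:=E(t_0)\ge\delta^3$ at some time $t_0$, and put $\Delta E:=E_0-E(t_0+n+3)$. We claim that
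\begin{equation}\label{eq:drop}
\Delta E\ge\gamma E_0/n .
\end{equation}

Let $\eps=\kappa/n$ and $\ell=\delta^5$, where $\kappa\in(0,1]$ is chosen below and $\delta_0\le\kappa$. Then $\ell\le\eps$. By \eqref{eq:err} and Fubini's theorem,
\[
\int_{t_0}^{t_0+n+1}\Err(t)\,dt\le(n+1)\eps E_0+2\sqrt2\,\eps^{-1}\Delta E .
\]
Hence there is $t\in[t_0,t_0+1]$ with
\begin{equation}\label{eq:sum}
\sum_{j=0}^n\Err(t+j)\le2\kappa E_0+3n\,\Delta E/\kappa .
\end{equation}

Apply Theorem~\ref{thm:transport} at the times $t+j$, $0\le j\le n$. It provides functions $G_j$ with Lipschitz norms at most $\Lambda=C\delta^{-5N_1}$. Since $n\le1/\delta$,
\[
n\ell+\nu\Lambda^2+n\sqrt\nu\,\Lambda\le C\delta^4\le C\delta E_0 .
\]
For $z\in\Gamma^+$, apply Lemma~\ref{lem:level} at the level $c+z$ to $\chi(t+j,\cdot,z)$ and $G_j(\cdot,z)$. Integrate against $\sigma\,dz$, and use \eqref{eq:transport}, \eqref{eq:regular} and \eqref{eq:sum}. With $p^\pm$ defined from $w=u(t)-c$, this gives
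\[
\int_{\Gamma^+}p^+(1-p^+)\sigma\,dz\le C\big(\kappa E_0+\delta E_0+n\,\Delta E/\kappa\big).
\]

The function $-u$ is an entropy solution with mean $-c$ for the flux $-f(x,-\xi)$. This flux is nondegenerate, and its characteristic field at the level $-c+z$ is $a_{c-z}$. The quantities $E$, $\mu$ and $\Err$ are unchanged. Taking $N_1$ and $C$ large enough for both fluxes, we get the same bound for $\Gamma^-$ and $p^-$ at the same time $t$.

By \eqref{eq:EL2} and Lemma~\ref{lem:variance},
\[
E_0-\Delta E\le E(t)\le C_*\big(\kappa E_0+\delta E_0+n\,\Delta E/\kappa\big),
\]
where $C_*\ge1$ is independent of $\kappa$, $\delta$ and $n$. Choose $\kappa=1/(4C_*)$. Since $\delta\le\kappa$, we obtain $(1+C_*n/\kappa)\Delta E\ge E_0/2$, which is \eqref{eq:drop}.

Thus $E$ is multiplied by at most $1-\gamma/n$ on each time interval of length $n+3$, until it falls below $\delta^3$. Since $E(0)\le2M^2$, this takes a time at most $Cn^2\log(1/\delta)$, uniformly over $\mathcal D_c$. After that time, \eqref{eq:EL2} gives $\|u-c\|_1\le C\delta^{3/2}\le\delta$, provided $\delta_0$ is small.
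\end{proof}

\section{Lower Bounds}\label{app:lower}

Write $w=u-c$ and $f(x,c+w)=f(x,c)+a_cw+q(x,w)$, where $|q|\le Cw^2$. Since $f(\cdot,c)$ is divergence-free, the weak form of \eqref{eq:cl} gives
\begin{equation}\label{eq:weak}
\frac d{dt}\int w\theta=\int w\,(\partial_t+a_c\cdot\nabla)\theta+\int q\cdot\nabla\theta .
\end{equation}
By density, this holds for Lipschitz $\theta$ and for time-independent $\theta\in H^1$.

\begin{proof}[Proof of Proposition~\ref{prop:barrier}]
Fix a nonzero real Lipschitz function $\varphi$ with mean zero and $\|\varphi\|_\infty\le M-|c|$. Take $u_0=c+b\varphi$ with $0<b\le1$, and $\theta(s)=\varphi\circ\Phi^c_{-s}$. Then $|w|\le Mb$, and \eqref{eq:weak} gives
\[
M\|w(t)\|_1\ge b\|\varphi\|_2^2-Cb^2\int_0^t\|\nabla\theta(s)\|_\infty\,ds .
\]
The last integral is at most $Ce^{Ct}$. Choosing $b=\gamma e^{-Ct}$ proves the first bound.

A nonconstant eigenfunction has an imaginary eigenvalue, and we may assume that it has mean zero. Take for $\varphi$ the real part of a suitable multiple of it. Then $\|\nabla\theta(s)\|_\infty$ is bounded, and we choose $b=\gamma/(1+t)$.

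On a flat torus with constant $a_c$, the characters are eigenfunctions. On $\mathbb S^2$, a nonzero $a_c$ has a nonconstant stream function, which is an eigenfunction with eigenvalue zero. If $a_c=0$, every function is an eigenfunction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}(i)]
For small $\nu$, uniformly in $|\xi|\le M+1$,
\begin{equation}\label{eq:taurange}
1\le\tau_\xi(\nu)\le C/\nu .
\end{equation}
The lower bound follows from \eqref{eq:viscous} with a fixed nonzero mean-zero $G$. The upper bound follows from the Poincar\'e inequality. Write $\tau=\tau_c(\nu)$.

\emph{Step 1: an approximate eigenfunction.}
The operator $L=a_c\cdot\nabla-\nu\Delta$, with domain $H^2\cap L_2^0$, is m-accretive on complex $L_2^0$. Wei's theorem \cite[Theorem 1.3]{Wei} states that $\|e^{-tL}\|\le e^{\pi/2-t\Psi}$. Here $\Psi$ is the infimum of $\|(L-i\omega)\varphi\|_2$ over real $\omega$ and unit vectors $\varphi$ in the domain. Since $\pi/2+\log2<3$, we get $\Psi<3/\tau$. So there are such $\omega,\varphi$ with $\|(L-i\omega)\varphi\|_2\le3/\tau$.

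Pair $(L-i\omega)\varphi$ with $\varphi$ and with $-\Delta\varphi$, and take real parts. Integrating by parts and using $\operatorname{div}_ga_c=0$, we find
\[
\nu\|\nabla\varphi\|_2^2\le3/\tau,\qquad
\nu\|\Delta\varphi\|_2^2\le(3/\tau)\|\Delta\varphi\|_2+C\|\nabla\varphi\|_2^2 .
\]
Thus $\nu\|\Delta\varphi\|_2\le C\tau^{-1/2}$, and
\begin{equation}\label{eq:quasi}
\|a_c\cdot\nabla\varphi-i\omega\varphi\|_2\le C\tau^{-1/2},\qquad
\|\nabla\varphi\|_2\le2\nu^{-1/2}.
\end{equation}
After multiplying by $i$ if necessary, $\|\operatorname{Re}\varphi\|_2^2\ge1/2$. Let $\psi$ be the projection of $\operatorname{Re}\varphi$ onto the eigenspaces of $-\Delta$ with eigenvalues at most $16/\nu$. By \eqref{eq:quasi} and the Sobolev embedding $H^d\subset L_\infty$,
\[
\tfrac14\le\|\psi\|_2^2\le1,\qquad\|\psi\|_\infty\le C\nu^{-d/2}.
\]

\emph{Step 2: a slowly decaying solution.}
Take $u_0=c+b\psi$ with $b=\nu^{(d+1)/2}\tau^{-1/2}$. For small $\nu$, we have $u_0\in\mathcal D_c$. At all times, $\|w\|_2\le b$ and $\|w\|_\infty\le Cb\nu^{-d/2}$. Put $Z(t)=\int w(t)\varphi$. Then $|Z(0)|\ge b\|\psi\|_2^2\ge b/4$, and \eqref{eq:weak} and \eqref{eq:quasi} give
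\[
|Z'-i\omega Z|\le Cb\tau^{-1/2}+C\|w\|_\infty\|w\|_2\|\nabla\varphi\|_2\le Cb\tau^{-1/2}.
\]
Hence $\|w(t)\|_2\ge|Z(t)|\ge b/8$ for $t\le\gamma\sqrt\tau$. For these times, by \eqref{eq:taurange},
\[
\|w(t)\|_1\ge\frac{\|w(t)\|_2^2}{\|w(t)\|_\infty}\ge\gamma b\nu^{d/2}\ge\gamma\nu^{d+1}.
\]
With $\nu=\delta^{1/(d+2)}$, the last quantity exceeds $\delta$ when $\delta$ is small. Therefore $\Theta_c(\delta)\ge\gamma\sqrt\tau$. All constants are locally uniform in $c\in(-M,M)$.
\end{proof}

\end{document}
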